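# A Short Proof of the Convergence Rate for the Blocked and Regularized Volatility Matrix Estimator

Claude

*Autonomous unpublished manuscript*

Kim, Liu and Wang (2018) estimate a large volatility matrix with a block-constant factor part and a sparse remainder by averaging a realized volatility matrix over blocks and thresholding the residual. This paper gives a short, elementary proof of their main convergence theorem. We keep their conditions: known groups of comparable size, pervasive factors, moment and non-degeneracy conditions, and an input estimator whose entrywise errors are of order $n^{-1/4}$ in $\beta$-th mean. Eigenvector perturbation theory is replaced by one matrix inequality, and the spectral norm analysis of thresholding by one scalar inequality. Under the same conditions, the argument also removes the first term of their bound and allows smaller thresholds.

*Keywords:* adaptive threshold, diffusion, factor model, integrated volatility, sparsity, weighted quadratic norm.

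## 1. Introduction

High-frequency prices allow the co-volatility of assets to be measured within a single day. Methods that handle both microstructure noise and non-synchronous trading include pre-averaging (Christensen, Kinnebrock and Podolskij (2010)), multi-scale estimation (Zhang (2011)) and realized kernels (Barndorff-Nielsen *et al.* (2011)). When the number $p$ of assets is large, such estimators must be regularized. Wang and Zou (2010) and Kim, Wang and Zou (2016) did so by thresholding under a sparsity condition.

Common factors make the full volatility matrix dense, so sparsity is better imposed after their effect has been removed (Fan, Liao and Mincheva (2011, 2013)). Kim, Liu and Wang (2018), hereafter KLW, studied $B$ known groups of assets with a factor volatility matrix that is constant on each pair of groups. Their main result, Theorem 4.2, gives the convergence rate of the *blocked and regularized volatility matrix* (BRVM) estimator in the weighted quadratic norm. For the factor part, their proof uses eigen-decompositions, Weyl's theorem, the Davis–Kahan theorem and the Sherman–Morrison–Woodbury formula. For the sparse part, it bounds an expected spectral norm through a series of truncations. We know of no other proof of this theorem.

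We prove it from two observations.

1. The true and estimated factor matrices both act on the known space of vectors that are constant within groups. The volatility matrix is large on that space, so the weighted norm shrinks the factor error. No eigenvectors need to be compared.
2. The weighted norm is dominated by a normalized Frobenius norm, so the thresholding error can be bounded one entry at a time. A single deterministic inequality does this for noise of any size.

Both ideas have precedents. Our matrix inequality is a form of the bound on weighted loading matrices used by Fan, Fan and Lv (2008) and in (8.13) of KLW. The error decomposition (B.5) of Fan, Liao and Mincheva (2011) already shows which terms disappear when the loadings are known, and Dai, Lu and Xiu (2019) studied known loadings with noisy high-frequency data. Projection onto group indicators is standard for block matrices (Archakov and Hansen (2021)).

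Our scalar inequality is a variant of the splitting into large and small coefficients used in wavelet thresholding (Donoho *et al.* (1996)) and by Cai and Zhou (2012). It uses two of the properties of thresholding rules isolated by Rothman, Levina and Zhu (2009). Frobenius rates of the resulting form appear in Bickel and Levina (2008) and Rigollet and Tsybakov (2012). Our contribution is to combine these ideas into a direct proof for the BRVM estimator. None of the cited results is used in the proof.

Sections 2 and 3 recall the model and the estimator. Section 4 states the conditions and theorems, Section 5 concludes, and Section 6 contains the proofs.

## 2. The model set-up

Let $G_1,\dots,G_B$ be a known partition of $\{1,\dots,p\}$ into groups of sizes $p_1,\dots,p_B\ge1$. The log prices follow
$$
d\mathbf X(t)=\boldsymbol\mu(t)\,dt+\boldsymbol\vartheta^T(t)\,d\mathbf W_t^*+\boldsymbol\sigma^T(t)\,d\mathbf W_t, \tag{2.1}
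$$
where $\mathbf W^*$ and $\mathbf W$ are independent Brownian motions of dimensions $B$ and $p$. The target is the random $p\times p$ matrix
$$
\Gamma=\Theta+\Sigma,\qquad \Theta=\int_0^1\boldsymbol\vartheta^T(t)\boldsymbol\vartheta(t)\,dt,\qquad \Sigma=\int_0^1\boldsymbol\sigma^T(t)\boldsymbol\sigma(t)\,dt. \tag{2.2}
$$
Both $\Theta$ and $\Sigma$ are positive semi-definite. The factor part is *block-constant*:
$$
\Theta_{ij}=\theta_{ab}\qquad\text{for } i\in G_a,\ j\in G_b. \tag{2.3}
$$
Asset $i$ is observed at its own times $t_{i,h}$ with centered noise,
$$
Y_i(t_{i,h})=X_i(t_{i,h})+\epsilon_i(t_{i,h}),\qquad h=1,\dots,n_i. \tag{2.4}
$$

## 3. Blocked and regularized volatility matrix estimator

### 3.1. Blocking

Let $\widehat\Gamma$ be a realized volatility matrix computed from (2.4), and let $n$ denote its sample size. Define
$$
\widehat\Theta_{ij}=\frac1{p_ap_b}\sum_{k\in G_a}\sum_{l\in G_b}\widehat\Gamma_{kl}\quad(i\in G_a,\ j\in G_b),\qquad \widehat\Sigma=\widehat\Gamma-\widehat\Theta. \tag{3.1}
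$$

### 3.2. Sparsity condition and regularizing

Fix $0\le\delta<1$ and $\beta\ge2$, and adopt the convention $0^0=0$. The sparsity condition is
$$
\max_{1\le i\le p}\sum_{j\in G_b}|\Sigma_{ij}|^\delta(\Sigma_{ii}\Sigma_{jj})^{(1-\delta)/2}\le\Psi\,\frac{\pi(p)}B,\qquad b=1,\dots,B, \tag{3.2}
$$
where $\pi(p)>0$ is deterministic and $\Psi$ is a positive random variable with $\mathbb E\Psi^\beta\le C$.

For $\lambda>0$, put $\varpi_{ij}=\lambda\{(\widehat\Sigma_{ii}\vee0)(\widehat\Sigma_{jj}\vee0)\}^{1/2}$. Hard and soft thresholding give, respectively,
$$
\widetilde\Sigma_{ij}=\widehat\Sigma_{ij}\mathbf 1(|\widehat\Sigma_{ij}|\ge\varpi_{ij})\qquad\text{and}\qquad \widetilde\Sigma_{ij}=\operatorname{sign}(\widehat\Sigma_{ij})(|\widehat\Sigma_{ij}|-\varpi_{ij})_+ .
$$
With either rule, the BRVM estimator is
$$
\widetilde\Gamma=\widehat\Theta+\widetilde\Sigma. \tag{3.3}
$$

## 4. Asymptotic theorems

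### 4.1. Technical conditions

Write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue. The weighted quadratic norm is
$$
\|U\|_\Gamma=p^{-1/2}\|\Gamma^{-1/2}U\Gamma^{-1/2}\|_F .
$$
Both $p$ and $B$ may grow with $n$. All constants are positive and do not depend on $n$, $p$ or $B$, and the value of $C$ may vary. Conditions on random matrices hold almost surely. The following five assumptions are those of KLW.

**Assumption 1.** *Let $\vartheta_{ii}(t)$ and $\sigma_{ii}(t)$ be the diagonal entries of $\boldsymbol\vartheta^T(t)\boldsymbol\vartheta(t)$ and $\boldsymbol\sigma^T(t)\boldsymbol\sigma(t)$. For all $i$, $t$ and $h$,*
$$
\mathbb E\left[|\vartheta_{ii}(t)|^\beta+|\sigma_{ii}(t)|^\beta+|\mu_i(t)|^{2\beta}+|\epsilon_i(t_{i,h})|^{2\beta}\right]\le C. \tag{4.1}
$$

**Assumption 2.** $\min_i\Sigma_{ii}\ge C_\Sigma$.

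**Assumption 3.** $C_1\le p_a/p_b\le C_2$ *for all $a,b$.*

**Assumption 4.** $\lambda_p(\Gamma)>C_\Gamma$.

**Assumption 5.** $1/c_1\le p^{-2}\|\Theta\|_F^2\le c_1$ *and* $1/c_2<\lambda_1(\Theta)/\lambda_B(\Theta)<c_2$.

The input estimator is required to satisfy
$$
\max_{i,j}\mathbb E\left[|\widehat\Gamma_{ij}-\Gamma_{ij}|^\beta\,\middle|\,n\right]\le Cn^{-\beta/4}\quad\text{a.s.} \tag{4.2}
$$

**Remark 1.** Condition (4.2) is also a hypothesis in KLW. The statement of their Theorem 4.2 cites (4.1) in its place. However, (4.1) does not involve $\widehat\Gamma$, and their proof rests on their Theorem 4.1, which assumes (4.2). They refer to Kim, Wang and Zou (2016) for its verification for the multi-scale, pre-averaging and kernel estimators.

### 4.2. Asymptotic theorems

Set
$$
e_n=n^{-1/4}+\pi(p)/p .
$$
If $n$ is random, $o(1)$ is understood in probability, and $\xi=O_p(r)$ means that $\xi/r$ is bounded in probability. The first theorem is the entrywise bound of KLW, normalized so that it also covers random $n$.

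**Theorem 4.1.** *Under the model (2.1)–(2.4), conditions (3.2) and (4.2), and Assumption 3, we have for all $i,j$*
$$
\mathbb E\left|(\widehat\Theta_{ij}-\Theta_{ij})/e_n\right|^\beta\le C,\qquad \mathbb E\left|(\widehat\Sigma_{ij}-\Sigma_{ij})/e_n\right|^\beta\le C .
$$

The second theorem is the main result.

**Theorem 4.2.** *Assume the model (2.1)–(2.4), conditions (3.2) and (4.2), and Assumptions 1–5. Suppose that $cp^{1/\beta}e_n\le\lambda=o(1)$ for some constant $c>0$. Then, for both thresholding rules,*
$$
\|\widetilde\Gamma-\Gamma\|_\Gamma=O_p\left(\pi(p)^{1/2}\lambda^{1-\delta/2}\right). \tag{4.3}
$$
*In particular, if $p^{4/\beta}e_n=o(1)$ and $\lambda$ is of order $p^{2/\beta}e_n$, then*
$$
\|\widetilde\Gamma-\Gamma\|_\Gamma=O_p\left([B^{1/2}p^{1/2}e_n^2+B^{1/4}e_n][1+B^{3/2}e_n]+\pi(p)\lambda^{1-\delta}\right). \tag{4.4}
$$

**Remark 2.** The bound (4.4) is Theorem 4.2 of KLW. The proof shows that its first term can be deleted. For example, suppose that the assumptions hold with $B$ fixed, $\pi(p)$ constant, $\delta=0$, $\beta=40$ and $p=n^2$, and take $\lambda=p^{2/\beta}e_n$. The rate in (4.4) then diverges like $n^{1/2}$, whereas (4.3) gives $n^{-3/20}$ for the same estimator.

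## 5. Concluding remarks

The proof uses no independence between entries and no restriction on the growth of $B$ beyond the stated conditions. It relies on the groups being known, since this is what places $\widehat\Theta$ and $\Theta$ on the same subspace. It therefore does not remove the analogous $p^{1/2}$ term for estimators with unknown loadings (Fan, Liao and Mincheva (2013)). The spectral norm bound in Proposition 1 of KLW is not needed and is not reproved here. We do not claim that (4.3) is optimal.

## 6. Proofs

Throughout, write $\pi=\pi(p)$ and
$$
s_{ij}=(\Sigma_{ii}\Sigma_{jj})^{1/2},\qquad w_{ij}=|\Sigma_{ij}|^\delta s_{ij}^{1-\delta},\qquad Z=\widehat\Sigma-\Sigma .
$$
Condition (3.2) says that $\sum_{j\in G_b}w_{ij}\le\Psi\pi/B$, and hence $\sum_{j=1}^pw_{ij}\le\Psi\pi$.

### 6.1. Proof of Theorem 4.1

For $i\in G_a$ and $j\in G_b$, (2.3) and (3.1) give
$$
\widehat\Theta_{ij}-\Theta_{ij}=\frac1{p_ap_b}\sum_{k\in G_a,\,l\in G_b}(\widehat\Gamma_{kl}-\Gamma_{kl})+\frac1{p_ap_b}\sum_{k\in G_a,\,l\in G_b}\Sigma_{kl}.
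$$
By (4.2), each $(\widehat\Gamma_{kl}-\Gamma_{kl})/e_n$ has $L^\beta$ norm at most $C$, and so does their average. Since $\Sigma$ is positive semi-definite, $|\Sigma_{kl}|\le s_{kl}$, so that $|\Sigma_{kl}|\le w_{kl}$. Assumption 3 gives $p\le C_2Bp_b$. The second average is therefore at most $\Psi\pi/(Bp_b)\le C_2\Psi e_n$ in absolute value. This proves the first bound. The second follows from $Z=(\widehat\Gamma-\Gamma)-(\widehat\Theta-\Theta)$. ∎

### 6.2. Proof of Theorem 4.2

**Proposition 1.** *Let $h>0$. Suppose that $T(y)=0$ for $|y|<2h$ and that $|T(y)-y|\le2h$ for all $y$. Then for all real $x$ and $z$,*
$$
|T(x+z)-x|^2\le9\left(h^{2-\delta}|x|^\delta+h^{2-\beta}|z|^\beta\right).
$$

**Proof of Proposition 1.** By scaling, we may take $h=1$.

- If $|z|\ge1$, the left side is at most $(2+|z|)^2\le9|z|^\beta$.
- If $|z|<1\le|x|$, it is at most $(2+|z|)^2\le9\le9|x|^\delta$.
- If $|z|<1$ and $|x|<1$, then $T(x+z)=0$ and it equals $x^2\le|x|^\delta$. ∎

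**Proof of Theorem 4.2.** By Theorem 4.1, Markov's inequality and $pe_n^\beta\le(\lambda/c)^\beta$,
$$
\|\widehat\Theta-\Theta\|_F=O_p(pe_n),\qquad \sum_i|Z_{ii}|^\beta=O_p(\lambda^\beta),\qquad \sum_{i,j}|Z_{ij}|^\beta=O_p(p\lambda^\beta). \tag{6.1}
$$

We use the following matrix inequality twice. If $Q$ is an orthogonal projection and $\Gamma\succeq\kappa Q$ with $\kappa>0$, then
$$
\|U\|_\Gamma\le\frac{\|U\|_F}{\kappa\,p^{1/2}}\qquad\text{whenever } U=QUQ. \tag{6.2}
$$
Indeed, $K=\Gamma^{-1/2}Q$ satisfies $KK^T=\Gamma^{-1/2}Q\Gamma^{-1/2}\preceq\kappa^{-1}I$. Hence $\|\Gamma^{-1/2}U\Gamma^{-1/2}\|_F=\|KUK^T\|_F\le\|K\|_2^2\|U\|_F\le\kappa^{-1}\|U\|_F$.

*The factor part.* Let $P$ be the orthogonal projection onto the $B$-dimensional space of vectors that are constant within groups. Every block-constant matrix $U$ satisfies $U=PUP$. This applies to $\Theta$ and to $\widehat\Theta-\Theta$. In particular, the eigenvalues of $\Theta$ on that space are $\lambda_1(\Theta),\dots,\lambda_B(\Theta)$ and the others vanish. Thus $\Gamma\succeq\Theta\succeq\lambda_B(\Theta)P$, and Assumption 5 gives
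$$
p^2/c_1\le\|\Theta\|_F^2\le Bc_2^2\lambda_B(\Theta)^2 .
$$
By (6.2) with $Q=P$, (6.1), and $B\le p$,
$$
\|\widehat\Theta-\Theta\|_\Gamma\le\frac{CB^{1/2}}{p^{3/2}}\|\widehat\Theta-\Theta\|_F=O_p\left((B/p)^{1/2}e_n\right)=O_p(\lambda). \tag{6.3}
$$

*The sparse part.* By (6.1) and $\lambda=o(1)$, the event $\{\max_i|Z_{ii}|\le C_\Sigma/2\}$ has probability tending to one. On this event, Assumption 2 gives $\Sigma_{ii}/2\le\widehat\Sigma_{ii}\le2\Sigma_{ii}$ for all $i$, and so
$$
C_\Sigma\lambda/4\le\varpi_{ij}/2\le\lambda s_{ij}.
$$
Both thresholding rules satisfy the hypotheses of Proposition 1 with $h=\varpi_{ij}/2$. Taking $x=\Sigma_{ij}$ and $z=Z_{ij}$, and recalling that $2-\beta\le0$, we obtain on the same event
$$
|\widetilde\Sigma_{ij}-\Sigma_{ij}|^2\le9\lambda^{2-\delta}s_{ij}w_{ij}+C\lambda^{2-\beta}|Z_{ij}|^\beta. \tag{6.4}
$$
Since $s_{ij}\le(\Sigma_{ii}+\Sigma_{jj})/2$ and $w_{ij}=w_{ji}$,
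$$
\sum_{i,j}s_{ij}w_{ij}\le\sum_i\Sigma_{ii}\sum_jw_{ij}\le\Psi\pi\operatorname{tr}\Sigma=O_p(p\pi),
$$
where the last step uses $\mathbb E\Sigma_{ii}\le C$ from Assumption 1. Now sum (6.4) over $i$ and $j$ and apply (6.1). By Assumption 4 and (6.2) with $Q=I$,
$$
\|\widetilde\Sigma-\Sigma\|_\Gamma^2\le\frac Cp\|\widetilde\Sigma-\Sigma\|_F^2=O_p\left(\pi\lambda^{2-\delta}+\lambda^2\right). \tag{6.5}
$$

*Conclusion.* The triangle inequality, (6.3) and (6.5) give $\|\widetilde\Gamma-\Gamma\|_\Gamma=O_p(\pi^{1/2}\lambda^{1-\delta/2}+\lambda)$. Taking expectations in $C_\Sigma\le\Sigma_{11}=w_{11}\le\Psi\pi$ shows that $\pi$ is bounded away from zero. Hence, when $\lambda\le1$,
$$
\lambda\le C\pi^{1/2}\lambda^{1-\delta/2}\qquad\text{and}\qquad\pi^{1/2}\lambda^{1-\delta/2}\le C\pi\lambda^{1-\delta}.
$$
The first inequality yields (4.3). If $p^{4/\beta}e_n=o(1)$ and $\lambda$ is of order $p^{2/\beta}e_n$, then $cp^{1/\beta}e_n\le\lambda=o(1)$ for some $c>0$. So (4.3) applies, and the second inequality yields (4.4). ∎

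## References

[1] Archakov, I., and Hansen, P. R. (2021), "A canonical representation of block matrices with applications to covariance and correlation matrices," arXiv:2012.02698.

[2] Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A., and Shephard, N. (2011), "Multivariate realised kernels: consistent positive semi-definite estimators of the covariation of equity prices with noise and non-synchronous trading," *Journal of Econometrics*, 162, 149–169.

[3] Bickel, P. J., and Levina, E. (2008), "Covariance regularization by thresholding," *The Annals of Statistics*, 36, 2577–2604.

[4] Cai, T. T., and Zhou, H. H. (2012), "Optimal rates of convergence for sparse covariance matrix estimation," *The Annals of Statistics*, 40, 2389–2420.

[5] Christensen, K., Kinnebrock, S., and Podolskij, M. (2010), "Pre-averaging estimators of the ex-post covariance matrix in noisy diffusion models with non-synchronous data," *Journal of Econometrics*, 159, 116–133.

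[6] Dai, C., Lu, K., and Xiu, D. (2019), "Knowing factors or factor loadings, or neither? Evaluating estimators of large covariance matrices with noisy and asynchronous data," *Journal of Econometrics*, 208, 43–79.

[7] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1996), "Density estimation by wavelet thresholding," *The Annals of Statistics*, 24, 508–539.

[8] Fan, J., Fan, Y., and Lv, J. (2008), "High dimensional covariance matrix estimation using a factor model," *Journal of Econometrics*, 147, 186–197.

[9] Fan, J., Liao, Y., and Mincheva, M. (2011), "High-dimensional covariance matrix estimation in approximate factor models," *The Annals of Statistics*, 39, 3320–3356.

[10] Fan, J., Liao, Y., and Mincheva, M. (2013), "Large covariance estimation by thresholding principal orthogonal complements," *Journal of the Royal Statistical Society, Ser. B*, 75, 603–680.

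[11] Kim, D., Liu, Y., and Wang, Y. (2018), "Large volatility matrix estimation with factor-based diffusion model for high-frequency financial data," *Bernoulli*, 24, 3657–3682.

[12] Kim, D., Wang, Y., and Zou, J. (2016), "Asymptotic theory for large volatility matrix estimation based on high-frequency financial data," *Stochastic Processes and Their Applications*, 126, 3527–3577.

[13] Rigollet, P., and Tsybakov, A. B. (2012), "Estimation of covariance matrices under sparsity constraints," arXiv:1205.1210.

[14] Rothman, A. J., Levina, E., and Zhu, J. (2009), "Generalized thresholding of large covariance matrices," *Journal of the American Statistical Association*, 104, 177–186.

[15] Wang, Y., and Zou, J. (2010), "Vast volatility matrix estimation for high-frequency financial data," *The Annals of Statistics*, 38, 943–978.

[16] Zhang, L. (2011), "Estimating covariation: Epps effect, microstructure noise," *Journal of Econometrics*, 160, 33–47.
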